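\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cut}{\mathcal{C}}
\newcommand{\kin}{k^{\mathrm{in}}}

\begin{document}
\title{Bulk Johnson-Lindenstrauss Lemmas Beyond Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Hilbert space, a linear map into $O(\epsilon^{-2}\log(2/\eta))$ dimensions preserves all but a fraction $\eta$ of the distances in a dataset up to $1\pm\epsilon$, however many points there are.
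Which other Banach spaces have such a bulk lemma?
The non-Hilbertian space of Johnson and Naor, which satisfies the classical lemma, has none.
We construct a Banach space $E$, not isomorphic to a Hilbert space, that does.
Its maps are linear, are drawn without looking at the data, and take values in subspaces of $E$.
For each fixed $\epsilon$, as $\eta\to0$, their target dimension is at most $1+o(1)$ times what a Gaussian matrix needs in Hilbert space.
The order of quantifiers matters: a space with such a lemma in dimension $\epsilon^{-O(1)}\log(2/\eta)$, for all $\epsilon$ and $\eta$, is isomorphic to a Hilbert space.
We also find the exponent of linear bulk dimension reduction, with bounded distortion and arbitrary normed targets, for every infinite-dimensional Banach space of type index $p<2$.
The dimension grows like $\eta^{-1/(p-1)}$, in the sense of exponents, if the space embeds in some $L_q$ with $1<q\le2$. Otherwise no polynomial in $1/\eta$ suffices.
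\end{abstract}

\begin{itemize}
\item MSC: primary 46B85, 46B07, 68R12; secondary 46B09, 60E07
\item keywords: dimension reduction, Johnson-Lindenstrauss lemma, bulk, slack, oblivious embedding, stable distribution, type, characterizations of Hilbert space
\end{itemize}

\section{Introduction}
The Johnson-Lindenstrauss lemma~\cite{JL} gives, for any $N$ points in Hilbert space, a linear map $T$ into $O(\epsilon^{-2}\log N)$ dimensions with
\begin{equation}\label{eqn:JL}
(1-\epsilon)\norm{x-x'}\le\norm{T(x-x')}\le(1+\epsilon)\norm{x-x'}\tag{JL}
\end{equation}
for every pair of the points.
Casey~\cite{Casey} asked what is gained if a fraction $\eta$ of the pairs may fail. He showed that the $\log N$ term in the high-probability guarantee is then divided by a stable rank attached to the data.

If one good map is all that is wanted, $N$ disappears.
A Gaussian matrix with $O(\epsilon^{-2}\log(2/\eta))$ rows satisfies~\eqref{eqn:JL} for each fixed pair with probability $1-\eta$; this is the \emph{distributional} lemma.
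By averaging, some draw works for a fraction $1-\eta$ of the pairs; we call this the \emph{bulk} lemma.
Taking $\eta<N^{-2}$ recovers the classical lemma.

It has been asked since~\cite{JL} which other norms behave this way; see~\cite{NR} for a recent account.
For linear maps, Johnson and Naor~\cite{JN} showed that the classical lemma nearly forces the norm to be Euclidean.
Suppose any $N$ points of a space can be mapped linearly, with bounded distortion, into an $O(\log N)$-dimensional subspace of that space.
Then its $n$-dimensional subspaces have Euclidean distortion at most $2^{2^{O(\log^*n)}}$.
They also showed that the 2-convexified Tsirelson space has this property, although it is not isomorphic to a Hilbert space.

The bulk lemma is a stronger demand, since the target dimension is fixed before the size of the dataset is known.
It eliminates the example of~\cite{JN}, for which no dimension independent of $N$ suffices at any distortion once $\eta\le1/100$ (corollary~\ref{cor:typeTwo}).
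In fact, a space with a bulk lemma in dimension $O(\log(1/\eta))$ must have cotype 2 and every type below 2.
This is very close to Kwapie\'n's characterization of Hilbert space by type 2 and cotype 2~\cite{Kwapien}.
It is thus natural to expect that the bulk lemma, or at least the distributional lemma with its exact constant, characterizes Hilbert space.

Our main result, theorem~\ref{thm:main}, shows that neither does at any fixed accuracy.
There is one non-Hilbertian Banach space $E$ in which, for every $\epsilon\in(0,1/2)$, the distributional lemma holds with a target $F\subset E$ of dimension
\[
\dim F\le(1+o(1))\,\frac{\log(1/\eta)}{I(\epsilon)}\quad\text{as }\eta\to0,
\qquad I(\epsilon):=\epsilon+\frac{\epsilon^2}{2}-\log(1+\epsilon).
\]
The right side is the number of rows a Gaussian matrix needs in $\ell_2$.
To our knowledge, no non-Hilbertian space was known to satisfy the bulk lemma in dimension $O(\log(1/\eta))$, even with a large constant distortion.

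Two further results locate this example.
Theorem~\ref{thm:rigidity} shows that the $o(1)$ cannot be uniform in $\epsilon$: a dimension bound $K(\epsilon)\log(2/\eta)$ with polynomial $K$ does force Hilbert space.
Theorem~\ref{thm:rates} and corollary~\ref{cor:exponent} find the polynomial rate of linear bulk dimension reduction, into arbitrary normed targets, for all infinite-dimensional spaces of type index below 2.
For $\ell_s$ with $1<s<2$ and any fixed distortion $D\ge2$, the answer is $\Theta(\eta^{-1/(s-1)})$.
The obstruction to linear maps in~\cite{LMN} yields a smaller power.
For maps from $\ell_1$ to $\ell_1$, the dependence on $1/\eta$ is known to be exponential~\cite{LWY,WW}.
All maps in this paper are linear; nonlinear embeddings with slack are studied in~\cite{ABC}.

The construction rests on two ways of viewing $\ell_p^R$ when $p$ is just below 2 and $R^{1/p-1/2}=e^\gamma$.
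Its norm is always within a factor $e^\gamma$ of the Euclidean norm.
It is also, for each fixed vector, much closer than that to a \emph{randomly weighted} Euclidean norm, except with probability of order $2-p$.
We nest such sums along a forest and let $2-p$ decrease very quickly in depth-first order.
The factors $e^\gamma$ then multiply along branches and make the space non-Hilbertian.
A map with slack $\eta$ copies the first few coordinates and uses the random view on all later subtrees.
It needs the deterministic view only along one branch, where it pays the factor $e^\gamma$ just once.

Several ingredients are classical.
Stable variables were used for dimension reduction in~\cite{JS,Indyk}, and subordination of stable laws is standard~\cite{ST}.
Forests of depth one are the $\ell_2$-sums of spaces $\ell_{p_n}^{R_n}$, $p_n\to2$, considered by Johnson~\cite{Johnson}.
Keeping a few coordinates and treating the rest as Euclidean is the strategy of~\cite{JN}.

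Section~\ref{sec:nested} develops the two views for general forests.
Section~\ref{sec:construction} chooses the forest and proves the main theorem.
Section~\ref{sec:general} treats arbitrary Banach spaces.
Three tail estimates are deferred to the appendix.

\subsection{Notation}
All spaces are real, and $\abs{y}$ is the norm of $y\in\ell_2$.
A \emph{dataset} is a list $x_1,\ldots,x_N$ with $N\ge2$. Points may repeat, as they may in an i.i.d.\ sample.
A linear map $T$ \emph{$D$-preserves} $x$ if $\norm{x}\le\norm{Tx}\le D\norm{x}$.

\begin{defn}
For a Banach space $E$, let $k_E(D,\eta)\le\infty$ be the least $k$ with the following property.
For every dataset in $E$, some linear map from $E$ to a normed space of dimension at most $k$ $D$-preserves $x_i-x_j$ for at least $(1-\eta)\binom N2$ pairs $i<j$.
Define $\kin_E(D,\eta)$ in the same way, with the target required to be a subspace of $E$.
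\end{defn}

Our random linear maps are infinite random matrices whose action on each fixed vector converges almost surely, like a Gaussian matrix on $\ell_2$.
Such a matrix is almost surely defined on the span of a dataset, and this restriction extends to an operator on $E$.
So a guarantee for each fixed vector gives a bulk guarantee by averaging.
In the other direction we have the following.

\begin{lem}\label{lem:measure}
Let $\nu$ be a finitely supported probability measure on $E$.
Some linear map into a space of dimension at most $k_E(D,\eta)$ $D$-preserves a set of $\nu$-measure at least $1-2\eta$.
The same holds for $\kin_E$, with a subspace of $E$ as target.
\end{lem}
\begin{proof}
If $\nu$ has rational weights, list it as $M$ equally weighted points and add $M$ copies of $0$.
If $B$ is the set of vectors that fail, then $M^2\nu(B)\le\eta\binom{2M}2\le2\eta M^2$.
General weights follow by approximation, since the support has only finitely many subsets $B$.
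\end{proof}

\subsubsection{Stable Variables and Type}
For $0<\alpha\le1$, let $w_\alpha\ge0$ be a random variable with $\E e^{-\lambda w_\alpha}=e^{-\lambda^\alpha}$ for $\lambda\ge0$.
For $1<q<2$, a standard symmetric $q$-stable variable $\theta$ has $\Prob\{\abs\theta>t\}\le C_qt^{-q}$. Independent copies satisfy $\sum a_j\theta_j\sim\norm{a}_q\theta$, where $\sim$ is equality in law.
Every finite-dimensional subspace of $L_q(\mu)$ carries a random linear functional $\Lambda$ with $\Lambda x\sim\norm{x}\theta$. See~\cite{ST} for these facts.

The space $E$ has \emph{type $r$} with constant $\tau$ if $\E\norm{\sum\pm u_j}^r\le\tau^r\sum\norm{u_j}^r$ for all finite families, with independent random signs.
Its \emph{type index} $p(E)\in[1,2]$ is the supremum of such $r$.
Section~\ref{sec:general} uses the following published results.
\begin{itemize}
\item[(F1)] \cite[theorem~7.3]{LP} For $1\le q<\infty$, $E$ is $\lambda$-isomorphic to a subspace of some $L_q(\mu)$ if and only if, for all finite families,
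\[
\sum_i\abs{f(v_i)}^q\le\sum_j\abs{f(u_j)}^q\ \text{ for all }f\in E^*
\quad\Longrightarrow\quad
\sum_i\norm{v_i}^q\le\lambda^q\sum_j\norm{u_j}^q.
\]
\item[(F2)] \cite{MP} If $E$ is infinite-dimensional and $p(E)\le s\le2$, then $E$ contains a 2-isomorphic copy of $\ell_s^n$ for every $n$.
\item[(F3)] \cite{Kwapien} A space of type 2 and cotype 2 is isomorphic to a Hilbert space. We also recall that $L_q(\mu)$ has type $q$ and cotype 2 for $1\le q\le2$.
\item[(F4)] \cite[chapter~2]{LT} L\'evy's inequality: independent symmetric random vectors satisfy $\Prob\{\max_i\norm{V_i}>t\}\le2\,\Prob\{\norm{\sum V_i}>t\}$.
\end{itemize}

\section{Controlling Nested Sums}\label{sec:nested}
Consider an infinite sequence of finite rooted trees.
Number the nodes $1,2,3,\ldots$ in depth-first order, one tree after another, so that each node is immediately followed by its descendants.
Fix numbers $1/2>\beta_1>\beta_2>\cdots>0$, and put
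\[
\frac1{p_v}=\frac12+\beta_v,\qquad\alpha_v=\frac{p_v}2.
\]
Thus $1<p_v<2$, and a child has a larger exponent than its parent.

Coordinates are indexed by the leaves.
For a vector $x$, set $\norm{x}_v=\abs{x_v}$ if $v$ is a leaf, and otherwise
\[
\norm{x}_v=\Big(\sum_{c\text{ child of }v}\norm{x}_c^{p_v}\Big)^{1/p_v}.
\]
The \emph{forest space} $E$ consists of the vectors with $\norm{x}^2:=\sum_{r\text{ root}}\norm{x}_r^2<\infty$.
It is an $\ell_2$-sum of finite-dimensional spaces, and the coordinate vectors form a 1-unconditional basis.
We regard a leaf as lying below itself. If $x$ is supported below $v$, then $\norm{x}=\norm{x}_v$.

\begin{lem}\label{lem:lower}
If $x,y\in E$ have disjoint supports, then $\norm{x+y}^2\ge\norm{x}^2+\norm{y}^2$.
\end{lem}
\begin{proof}
We prove the inequality for each $\norm{\cdot}_v$ by induction from the leaves, where it is an equality.
The number $\norm{x}_v^2$ is obtained by applying $a\mapsto(\sum_ca_c^{\alpha_v})^{1/\alpha_v}$ to the vector $(\norm{x}_c^2)_c$.
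On nonnegative vectors this function is increasing, and it is superadditive because $\alpha_v\le1$.
This gives the inductive step. Summing over the roots finishes the proof.
\end{proof}

The next lemma is the random view of a subtree.
Its outcome depends only on the exponent at the top, so the subtree may be as deep and as far from Euclidean as we like.

\begin{lem}\label{lem:weights}
For each node $v$ there are random weights $W_i\ge0$, indexed by the leaves below $v$, such that for every $x$,
\[
\sum_{i\text{ below }v}W_ix_i^2\sim\norm{x}_v^2\,w_{\alpha_v}.
\]
\end{lem}
\begin{proof}
For a leaf, take $W_v\sim w_{\alpha_v}$.
Otherwise take independent families of weights for the children $c$, and let $S_c\sim\norm{x}_c^2w_{\alpha_c}$ be the corresponding sums.
Multiply the weights below $c$ by $U_c^{1/\alpha_c}$, where the $U_c\sim w_{\alpha_v/\alpha_c}$ are independent of each other and of everything else. This makes sense because $\alpha_v<\alpha_c$.
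For $\lambda\ge0$,
\[
\E\exp\big(-\lambda U_c^{1/\alpha_c}S_c\big)
=\E\exp\big(-(\lambda\norm{x}_c^2)^{\alpha_c}U_c\big)
=\exp\big(-\lambda^{\alpha_v}\norm{x}_c^{p_v}\big).
\]
The product over $c$ is $\exp(-(\lambda\norm{x}_v^2)^{\alpha_v})$, which is the required Laplace transform.
\end{proof}

We now cut the forest after node $m\ge1$.
Let $P_m$ be the coordinate projection onto the leaves numbered at most $m$.
Let $\cut_m$ be the set of nodes $c>m$ that are roots or have a parent numbered at most $m$.
The subtrees below the nodes of $\cut_m$ partition the remaining leaves.
Define
\[
[x]_m^2:=\norm{P_mx}^2+\sum_{c\in\cut_m}\norm{x}_c^2,
\]
and write $R_v$ for the number of children of $v$.

\begin{lem}\label{lem:cut}
Suppose that, in the tree containing $m$, every internal node has $R_v^{\beta_v}\le e^\gamma$, and the $\beta_v$ sum to at most $\gamma$. Then
\[
[x]_m\le\norm{x}\le e^{3\gamma}[x]_m\qquad\text{for all }x\in E.
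\]
\end{lem}
The depth of the tree does not appear in this bound.
\begin{proof}
The first inequality follows from lemma~\ref{lem:lower}.

For the second, let $v_0,\ldots,v_h=m$ be the path from the root to $m$.
For $i<h$, let $L_i$ be the set of leaves below those children of $v_i$ that precede $v_{i+1}$, and let $\cut^i$ be the set of children that follow $v_{i+1}$.
If $m$ is a leaf, put $L_h=\{m\}$ and $\cut^h=\emptyset$.
Otherwise put $L_h=\emptyset$ and let $\cut^h$ be the set of all children of $m$.
Then $\cut_m$ consists of the sets $\cut^i$ and the later roots. The leaves numbered at most $m$ consist of the sets $L_i$ and the leaves of the earlier trees.

H\"older's inequality gives $\norm{a}_{p_v}\le n^{\beta_v}\abs{a}$ for $a\in\mathbb{R}^n$.
Apply it first to the three groups of children of $v_i$, and then within the group $\cut^i$:
\[
\norm{x}_{v_i}^2\le3^{2\beta_{v_i}}\Big(\norm{x\one_{L_i}}^2+\norm{x}_{v_{i+1}}^2+e^{2\gamma}\sum_{c\in\cut^i}\norm{x}_c^2\Big).
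\]
For $i=h$ the same bound holds with the middle term omitted.
The factor $e^{2\gamma}$ does not multiply the middle term, so iterating gives
\[
\norm{x}_{v_0}^2\le3^{2\gamma}\Big(\sum_i\norm{x\one_{L_i}}^2+e^{2\gamma}\sum_i\sum_{c\in\cut^i}\norm{x}_c^2\Big).
\]
By lemma~\ref{lem:lower}, the first sum is at most $\norm{P_mx}_{v_0}^2$.
Each other tree contributes equally to $\norm{x}^2$ and to $[x]_m^2$.
Since $3^{2\gamma}e^{2\gamma}\le e^{6\gamma}$, the lemma follows.
\end{proof}

\section{The Forest Construction}\label{sec:construction}
Fix $\gamma\in(0,1/2]$ and a sequence $1\ge\delta_1\ge\delta_2\ge\cdots>0$, which may decrease as fast as we please.
For positive integers $j$ and $v$, set
\begin{equation}\label{eqn:parameters}
\gamma_j=\frac\gamma j,\qquad\beta_v=\frac{\gamma_v^2\,\delta_v\,2^{-v}}{56}.
\end{equation}

We build the trees in order, giving tree $j$ height $j^2$.
Inside tree $j$, a subtree of height $h$ is built as follows.
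Take the least unused integer $v$ as its top node.
If $h>0$, build
\[
R_v=\lfloor e^{\gamma_j/\beta_v}\rfloor
\]
subtrees of height $h-1$, one after another, and make their top nodes the children of $v$.
This process terminates by induction on $h$, and it numbers the nodes in depth-first order.

Every node $v$ of tree $j$ has $v\ge j$, hence $\beta_v\le2^{-v}\gamma_j$.
Since $\lfloor y\rfloor\ge\sqrt y$ for $y\ge e$, the internal nodes of tree $j$ satisfy
\begin{equation}\label{eqn:gain}
e^{\gamma_j/2}\le R_v^{\beta_v}\le e^{\gamma_j},
\qquad\text{and also}\qquad\sum_{v\in\text{tree }j}\beta_v\le\gamma_j.
\end{equation}
Let $E$ be the resulting forest space, and let $j(m)$ be the index of the tree containing $m$.
The trees are finite, so $j(m)\to\infty$.

\begin{lem}\label{lem:notHilbert}
The space $E$ does not have type 2. In particular, it is not isomorphic to a Hilbert space.
\end{lem}
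\begin{proof}
For a leaf $v$ of tree $j$, let $y^v$ be its coordinate vector.
For an internal node, let $y^v=R_v^{-1/p_v}\sum_cy^c$, summed over the children.
Then $\norm{y^v}=1$, while by~\eqref{eqn:gain}
\[
\abs{y^v}^2\le R_v^{-2\beta_v}\max_c\abs{y^c}^2\le e^{-\gamma_j}\max_c\abs{y^c}^2.
\]
At the root this gives a vector $y$ with $\norm{y}=1$ and $\sum_iy_i^2\le e^{-j^2\gamma_j}=e^{-\gamma j}$.
Changing the signs of its coordinates does not change its norm.
The type 2 constant is therefore at least $e^{\gamma j/2}$ for every $j$.
\end{proof}

Even so, $E$ is Euclidean in probability once a few coordinates are set aside.

\begin{thm}\label{thm:diagonal}
For every $m\ge1$ there is a random diagonal matrix $\Delta_m$ with the following property.
For each $x\in E$, we have $\Delta_mx\in\ell_2$ almost surely, and with probability at least $1-\delta_m$,
\[
e^{-4\gamma_{j(m)}}\norm{x}\le\big(\norm{P_mx}^2+\abs{\Delta_mx}^2\big)^{1/2}\le e^{4\gamma_{j(m)}}\norm{x}.
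\]
\end{thm}
\begin{proof}
For each $c\in\cut_m$, draw the weights of lemma~\ref{lem:weights}.
Let $(\Delta_mx)_i=\sqrt{W_i}\,x_i$ for leaves $i>m$, and $(\Delta_mx)_i=0$ for the others.
Then $\abs{\Delta_mx}^2=\sum_{c\in\cut_m}S_c$ with $S_c\sim\norm{x}_c^2w_{\alpha_c}$.
We have $1-\alpha_c=2\alpha_c\beta_c\le2\beta_c$, so lemma~\ref{lem:stableTail} and~\eqref{eqn:parameters} give
\[
\Prob\big\{\abs{S_c-\norm{x}_c^2}>\gamma_c\norm{x}_c^2\big\}\le\frac{56\beta_c}{\gamma_c^2}=\delta_c2^{-c}.
\]
These probabilities sum to at most $\delta_m$.
By the Borel-Cantelli lemma, $\sum S_c<\infty$ almost surely.

Write $j=j(m)$. Since $c>m\ge j$, we have $\gamma_c\le\gamma_j$.
Outside an event of probability $\delta_m$, therefore,
\[
(1-\gamma_j)[x]_m^2\le\norm{P_mx}^2+\abs{\Delta_mx}^2\le(1+\gamma_j)[x]_m^2.
\]
By~\eqref{eqn:gain}, lemma~\ref{lem:cut} applies with $\gamma_j$.
Combine it with $\sqrt{1-\gamma_j}\ge e^{-\gamma_j}$, which holds as $\gamma_j\le1/2$.
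\end{proof}

Composing with a Gaussian matrix gives the main theorem.

\begin{thm}\label{thm:main}
Fix $\epsilon_0\in(0,1/2)$.
There are a Banach space $E$, with a 1-unconditional basis and not isomorphic to a Hilbert space, and a function $m_0:(0,1/2)\to\mathbb{N}$, equal to 1 on $[\epsilon_0,1/2)$, with the following property.
For all $\epsilon,\eta\in(0,1/2)$ there are a subspace $F\subset E$ and a random linear map $T:E\to F$ such that
\[
\Prob\big\{(1-\epsilon)\norm{x}\le\norm{Tx}\le(1+\epsilon)\norm{x}\big\}\ge1-\eta\qquad\text{for every }x\in E,
\]
and
\[
\dim F\le C\epsilon^{-2}\log(2/\eta)+m_0(\epsilon),
\]
with $C$ an absolute constant.
For each fixed $\epsilon$, they can be chosen so that
\[
\dim F\le(1+o(1))\,\frac{\log(1/\eta)}{I(\epsilon)}\qquad\text{as }\eta\to0.
\]
\end{thm}
For any dataset in $E$, some draw of $T$ thus satisfies~\eqref{eqn:JL} for a fraction $1-\eta$ of the pairs.
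With $\eta\delta$ in place of $\eta$, Markov's inequality gives this with probability $1-\delta$.
With $\eta<N^{-2}$, we obtain the classical lemma in $E$, with distortion as close to 1 as desired.
\begin{proof}
Take $\gamma=\epsilon_0/16$ and $\delta_m=\exp(-e^m)$.
Lemma~\ref{lem:notHilbert} shows that $E$ is not Hilbertian.

Given $0<\epsilon'<\epsilon$, let $m_1(\epsilon,\epsilon')$ be the least $m\ge1$ with
\begin{equation}\label{eqn:room}
(1+\epsilon')e^{4\gamma_{j(m)}}\le1+\epsilon
\quad\text{and}\quad
(1-\epsilon')e^{-4\gamma_{j(m)}}\ge1-\epsilon.
\end{equation}
It exists because $\gamma_{j(m)}$ decreases to 0, and~\eqref{eqn:room} then holds for all larger $m$ too.
Put
\[
m=\max\big\{m_1(\epsilon,\epsilon'),\lceil\log\log(2/\eta)\rceil\big\},
\qquad
k=\Big\lceil\frac{\log(4/\eta)}{I(\epsilon')}\Big\rceil,
\]
so that $\delta_m\le\eta/2$.

Choose one leaf from each of $k$ trees that come after tree $j(m)$.
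Together with $P_mE$, their coordinate vectors span a subspace $F\subset E$ isometric to $P_mE\oplus_2\ell_2^k$. Its dimension is at most $m+k$.
Let $Z$ have $k$ rows and independent $N(0,1/k)$ entries, independent of $\Delta_m$, and define
\[
Tx=(P_mx,\ Z\Delta_mx)\in F.
\]
Condition on $\Delta_m$. By lemma~\ref{lem:gauss}, $\abs{Z\Delta_mx}$ is within a factor $1\pm\epsilon'$ of $\abs{\Delta_mx}$, except with probability $\eta/2$.
In that case $\norm{Tx}$ is within the same factor of $(\norm{P_mx}^2+\abs{\Delta_mx}^2)^{1/2}$.
Theorem~\ref{thm:diagonal} and~\eqref{eqn:room} now give the probability bound.

For the first dimension bound, take $\epsilon'=\epsilon/2$ and $m_0(\epsilon)=m_1(\epsilon,\epsilon/2)$, and use $I(\epsilon')\ge\epsilon'^2/2$.
With this $\epsilon'$, condition~\eqref{eqn:room} holds whenever $16\gamma_{j(m)}\le\epsilon$, so $m_0(\epsilon)=1$ for $\epsilon\ge\epsilon_0$.
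For the second bound, fix $\epsilon'$ and note that $(m+k)/\log(1/\eta)\to1/I(\epsilon')$ as $\eta\to0$. Then let $\epsilon'$ increase to $\epsilon$.
\end{proof}

\begin{rem}
The Gaussian matrix plays no special role.
With $m=m_0(\epsilon)+O(\log\log(N/\delta))$, the map $(P_m,\Delta_m)$ preserves all distances among $N$ given points up to $1\pm\epsilon$, with probability $1-\delta$.
Any Euclidean result can then be applied to the images under $\Delta_m$. This includes sparse and fast transforms and the stable rank bounds of~\cite{Casey}.
A faster sequence $\delta_m$ replaces $\log\log$ by any prescribed function tending to infinity.
\end{rem}

\section{Further Theorems for General Spaces}\label{sec:general}
We now ask what a bulk lemma forces on an arbitrary Banach space.

\subsection{Polynomial Rates}
In this subsection the target may be any normed space.

\begin{thm}\label{thm:rates}
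Let $E$ be an infinite-dimensional Banach space.
\begin{itemize}
\item[(a)] If $1<q<p(E)$ and $k_E(D,1/100)<\infty$ for some $D$, then $E$ is isomorphic to a subspace of some $L_q(\mu)$.
\item[(b)] If $1<q<2$ and $E$ is $\lambda$-isomorphic to a subspace of $L_q(\mu)$, then $k_E(2\lambda,\eta)\le C_q\,\eta^{-1/(q-1)}$ for $0<\eta<1$.
\item[(c)] If $1<s<2$ and $s\ge p(E)$, then $k_E(D,\eta)\ge c_s\,(D^s\eta)^{-1/(s-1)}$ for $D\ge1$ and $0<\eta\le1/100$.
\end{itemize}
\end{thm}
The new estimate is (c).
Part (a) is a version of the theorem of Andoni, Krauthgamer and Razenshteyn that sketchable norms embed in $L_r$ for $r<1$~\cite{AKR}, combined with Maurey's factorization theory~\cite{Maurey}. Linearity allows a short direct proof.
Part (b) uses the familiar stable matrices.
The role of rare large columns in (c) parallels their role in the lower bounds of~\cite{WW} for $\ell_p$ targets.

\begin{proof}[Proof of (a)]
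We verify the condition in (F1).
Let $u_1,\ldots,u_n$ and $(v_i)$ satisfy its hypothesis, with $\sum\norm{u_j}^q=1$ and not all $v_i$ zero.
Choose $r\in(q,p(E))$, let $\tau$ be the type $r$ constant, and put $Y=\sum\theta_ju_j$ with independent $q$-stable $\theta_j$.
Conditioning on the $\abs{\theta_j}$ and applying Markov's inequality gives
\[
\Prob\{\norm{Y}>t\}\le\sum_j\E\min\big\{1,(\tau\abs{\theta_j}\norm{u_j}/t)^r\big\}\le C_{q,r}(\tau/t)^q.
\]
Fix $t$, depending only on $q,r,\tau$, that makes this at most $0.05$.

Let $b$ be the median of $\abs\theta$, and put $\kappa=\min\{1,b/2\}$.
Round the $\theta_j$ to finitely valued variables $\theta_j'$, so that $\max_j\abs{\theta_j-\theta_j'}\le\kappa/n$ with probability at least $0.99$. Put $Y'=\sum\theta_j'u_j$.
Let $\nu$ be the equal mixture of the law of $Y'$ and the measure that picks $v_i$ with probability proportional to $\norm{v_i}^q$.
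Lemma~\ref{lem:measure} gives a map $T:E\to F$, with $\dim F\le k:=k_E(D,1/100)$, that fails with probability at most $0.04$ on each half.

With probability at least $0.9$, the rounding succeeds and $\norm{TY'}\le D(t+1)$.
Let $\phi\in F^*$ have norm one, and put $a_j=\phi(Tu_j)$.
On this event,
\[
\Big\lvert\sum\theta_ja_j\Big\rvert\le D(t+1)+\kappa\norm{a}_q.
\]
The left side is at least $b\norm{a}_q$ with probability at least $1/2$.
The two events intersect, so $\norm{a}_q\le A:=2D(t+1)/b$.
The hypothesis on the families then gives $\sum_i\abs{\phi(Tv_i)}^q\le A^q$.

An Auerbach basis of $F$ supplies at most $k$ norm-one functionals with $\norm{y}\le\sum_l\abs{\phi_l(y)}$ for all $y\in F$. Hence
\[
0.96\sum_i\norm{v_i}^q\le\sum_i\norm{Tv_i}^q\le(kA)^q.
\]
The right side does not depend on the families, so (F1) applies.
\end{proof}

\begin{proof}[Proof of (b)]
It is enough to treat a dataset in $L_q(\mu)$ with distortion 2.
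Take independent random functionals $\Lambda_1,\ldots,\Lambda_k$ on its span with $\Lambda_lx\sim\norm{x}\theta$, and define
\[
Tx=\frac{3}{2k\,\E\abs\theta}\,(\Lambda_1x,\ldots,\Lambda_kx)\in\ell_1^k.
\]
By lemma~\ref{lem:stableMean}, $T$ 2-preserves each fixed vector except with probability $C_qk^{1-q}$.
Choose $k$ to make this at most $\eta$, and average over the pairs.
\end{proof}

\begin{proof}[Proof of (c)]
We may assume $k:=k_E(D,\eta)<\infty$.
Keep $k,D,\eta,s$ fixed, let $J$ be large, and put $n=2^{2J+1}$. Below, $o(1)$ refers to $J\to\infty$.

We use two random vectors in $\ell_s^n$.
The vector $z$ has independent symmetric coordinates, with $\abs{z_i}=2^{-j/s}$ with probability $2^j/n$ for each $1\le j\le2J$, and $z_i=0$ otherwise.
The vector $y^{(j)}$ has independent symmetric coordinates in $\{-1,0,1\}$, nonzero with probability $2^j/n$. Here $j$ is chosen uniformly from $\{J+1,\ldots,2J\}$.

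Apply (F2), and then lemma~\ref{lem:measure} to the equal mixture of these two laws.
We obtain a linear map $T$ from $\ell_s^n$ to a space of dimension at most $k$ that $2D$-preserves each of the two random vectors, except with probability $4\eta$.
Let $a_i=\norm{Te_i}$.
The vector $z$ will bound the $s$-th moment of the large $a_i$ from above, and the vectors $y^{(j)}$ will bound it from below.

\emph{Upper bound.}
The variable $\norm{z}_s^s$ has mean $2J$ and variance at most 1.
With $t=2D(4J)^{1/s}$, we therefore have $\Prob\{\norm{Tz}>t\}\le4\eta+o(1)$.
The events $A_i=\{\abs{z_i}a_i>t\}$ are independent, and by (F4) their union has probability at most $8\eta+o(1)<1/2$.
Since $-\log(1-x)\le2x$ on $[0,1/2]$, for large $J$
\[
\sum_i\Prob(A_i)\le17\eta<\tfrac12.
\]
Write $u_i=(a_i/t)^s$.
If $u_i>n$, then $\Prob(A_i)\ge1/2$, which is impossible.
If $2<u_i\le n$, the largest $j\le2J$ with $2^j<u_i$ shows that $\Prob(A_i)\ge u_i/(2n)$.
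Hence
\begin{equation}\label{eqn:momentUpper}
\frac1n\sum_{i:\,u_i>2}a_i^s\le34\,\eta\,t^s=136\,(2D)^s\eta J.
\end{equation}

\emph{Lower bound.}
The variable $\norm{y^{(j)}}_s^s$ is binomial with mean $2^j$, so it is at least $2^{j-1}$ with probability $1-o(1)$.
Thus for large $J$,
\begin{equation}\label{eqn:manyScales}
\sum_{j=J+1}^{2J}\Prob\big\{\norm{Ty^{(j)}}\ge\tfrac122^{j/s}\big\}\ge\frac J2.
\end{equation}
Split $Ty^{(j)}=V+V'$, where $V$ collects the columns with $ka_i\le2^{j/s}$.
By John's theorem the target norm is within a factor $\sqrt k$ of a Euclidean norm, so
\[
\E\norm{V}^2\le k\,\frac{2^j}n\sum_{ka_i\le2^{j/s}}a_i^2,
\qquad\text{while}\qquad
\E\norm{V'}\le\frac{2^j}n\sum_{ka_i>2^{j/s}}a_i.
\]
Apply Markov's inequality to both parts at the level $2^{j/s}/4$.
Then~\eqref{eqn:manyScales} gives $J/2\le(16/n)\sum_i\Psi(a_i)$, where
\[
\Psi(a)=\sum_{j=J+1}^{2J}\Big(k\,2^{j(1-2/s)}a^2\,\one\{ka\le2^{j/s}\}+2^{j(1-1/s)}a\,\one\{ka>2^{j/s}\}\Big).
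\]
Because $1<s<2$, both sums are geometric and are dominated by their values at $2^j=(ka)^s$.
So $\Psi(a)\le C_sk^{s-1}a^s$ for all $a$.

If $a^s\le2t^s$ and $J$ is large, the second indicator always vanishes, and $\Psi(a)\le C_skt^22^{J(1-2/s)}=o(1)$.
Together with~\eqref{eqn:momentUpper}, this yields
\[
\frac J2\le C_s'\,k^{s-1}D^s\eta J+o(1).
\]
Divide by $J$ and let $J\to\infty$.
\end{proof}

Define the \emph{bulk exponent}
\[
\rho(E)=\inf_{D\ge1}\ \limsup_{\eta\to0}\frac{\log k_E(D,\eta)}{\log(1/\eta)}\in[0,\infty].
\]

\begin{cor}\label{cor:exponent}
Let $E$ be an infinite-dimensional Banach space.
If $E$ embeds isomorphically in no $L_q(\mu)$ with $1<q\le2$, then $\rho(E)=\infty$.
Otherwise
\[
\rho(E)=\frac1{p(E)-1}\quad\text{if }p(E)<2,
\qquad\text{and}\qquad
\rho(E)\le1\quad\text{if }p(E)=2.
\]
For $1<s<2$ and fixed $D\ge2$, we have $k_{\ell_s}(D,\eta)=\Theta(\eta^{-1/(s-1)})$ as $\eta\to0$.
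\end{cor}
\begin{proof}
Suppose there is no such embedding.
If $p(E)=1$, apply (c) with $s$ decreasing to 1.
If $p(E)>1$, then (a) shows that $k_E(D,\eta)=\infty$ for all $D$ and all $\eta\le1/100$.

Now suppose $E$ embeds in some $L_q(\mu)$. We may take $1<q<2$, since Hilbert space embeds in such a space.
Then $p(E)>1$, and (b) makes $k_E$ finite.
By (a), $E$ embeds in $L_q$ spaces for every $q\in(1,p(E))$, so (b) gives $\rho(E)\le1/(p(E)-1)$.
If $p(E)<2$, then (c) gives the reverse inequality.
The last claim is (b) and (c) with $q=s$.
\end{proof}

\begin{cor}\label{cor:typeTwo}
If $E$ has type 2 and is not isomorphic to a Hilbert space, then $k_E(D,\eta)=\infty$ for all $D$ and all $\eta\le1/100$.
If $E$ is infinite-dimensional and $k_E(D,\eta)=O(1/\eta)$ for some $D$, then $p(E)=2$ and $E$ embeds in an $L_q$ space for every $1<q<2$; in particular, $E$ has cotype 2.
\end{cor}
\begin{proof}
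The first claim follows from (a) and (F3). The second follows from (c) and then (a).
\end{proof}

The first claim covers the 2-convexified Tsirelson space, which has type 2.
The second covers the space of theorem~\ref{thm:main}.
By lemma~\ref{lem:notHilbert} that space misses only type 2 itself, and by the first claim any non-Hilbertian example must miss it.

\subsection{Uniformity in $\epsilon$}
The trees of section~\ref{sec:construction} grow by an Ackermann-type recursion, so $m_0(\epsilon)$ is enormous for small $\epsilon$.
Some very fast growth is unavoidable.
The proof runs the iteration of~\cite{JN} with a varying accuracy, using (F1) to lose only one factor of the distortion at each step.
Let $t_0=1$ and $t_{j+1}=2^{t_j}$.

\begin{thm}\label{thm:rigidity}
Suppose $\kin_E(1+\epsilon,\eta)\le K(\epsilon)\log(2/\eta)$ for all $\epsilon,\eta\in(0,1/2)$.
If $K(j^{-2})\le t_{j-1}$ for all large $j$, then $E$ is isomorphic to a Hilbert space.
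This applies in particular when $K(\epsilon)$ is bounded by a polynomial in $1/\epsilon$.
\end{thm}
\begin{proof}
Let $c(n)\le\sqrt n$ be the supremum of the Banach-Mazur distances to Euclidean space over subspaces of $E$ of dimension at most $n$.
We claim that
\begin{equation}\label{eqn:recursion}
c(n)\le D\,c\big(\kin_E(D,1/(9n^2))\big).
\end{equation}
Take families $(u_j)$ and $(v_i)$ in such a subspace that satisfy the hypothesis of (F1) with $q=2$.
The pair $(\sum u_j\otimes u_j,\sum\norm{u_j}^2)$ lies in a space of dimension at most $n(n+1)/2+1$.
By Carath\'eodory's theorem for cones, the same pair comes from a family of at most that many vectors.
Reduce $(v_i)$ in the same way. This leaves at most $4n^2$ vectors in all.

Apply lemma~\ref{lem:measure} to the uniform measure on these vectors.
Since $2/(9n^2)<1/(4n^2)$, the resulting map $T:E\to F\subset E$ $D$-preserves every one of them.
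The families $(Tu_j)$ and $(Tv_i)$ again satisfy the hypothesis of (F1), so
\[
\sum\norm{v_i}^2\le\sum\norm{Tv_i}^2\le c(\dim F)^2\sum\norm{Tu_j}^2\le D^2c(\dim F)^2\sum\norm{u_j}^2.
\]
By (F1), this proves~\eqref{eqn:recursion}.

Now take $n=t_{j+1}^2$ and $D=1+j^{-2}$.
For large $j$, the target dimension is at most $t_{j-1}\log(18\,t_{j+1}^4)\le6\,t_{j-1}t_j\le t_j^2$.
Thus $c(t_{j+1}^2)\le(1+j^{-2})\,c(t_j^2)$.
The product of these factors converges, so $c$ is bounded.
A last application of (F1) embeds $E$ in a Hilbert space.
\end{proof}

Two questions are left open.
We do not locate the exact growth of $K$ at which non-Hilbertian spaces first appear; it lies between the tower in theorem~\ref{thm:rigidity} and the growth of $m_0$ in theorem~\ref{thm:main}.
We also do not determine which values in $(0,1]$ the bulk exponent takes among spaces of type index 2.

\section{Appendix}
The first estimate is the source of the failure probability in theorem~\ref{thm:diagonal}.

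\begin{lem}\label{lem:stableTail}
For $0<\alpha\le1$ and $0<t\le1$, we have $\Prob\{\abs{w_\alpha-1}>t\}\le28(1-\alpha)/t^2$.
\end{lem}
\begin{proof}
The variable $e^{-w_\alpha}$ has mean $e^{-1}$ and variance
\[
e^{-2^\alpha}-e^{-2}\le e^{-1}(2-2^\alpha)\le2e^{-1}(\log2)(1-\alpha).
\]
If $\abs{w_\alpha-1}>t$, then $\abs{e^{-w_\alpha}-e^{-1}}\ge e^{-2}t$.
Apply Chebyshev's inequality and note that $2e^3\log2<28$.
\end{proof}

\begin{lem}\label{lem:gauss}
Let $Z$ have $k$ rows and independent $N(0,1/k)$ entries. For a unit vector $y\in\ell_2$ and $0<\epsilon<1$,
\[
\Prob\big\{\big\lvert\abs{Zy}-1\big\rvert>\epsilon\big\}\le2e^{-kI(\epsilon)}.
\]
For fixed $\epsilon$, the probability equals $e^{-(1+o(1))kI(\epsilon)}$ as $k\to\infty$.
\end{lem}
\begin{proof}
The variable $k\abs{Zy}^2$ is chi-squared with $k$ degrees of freedom.
Chernoff's bound shows that $\abs{Zy}$ lies beyond $t$, on the side away from 1, with probability at most $\exp(-k(t^2-1-2\log t)/2)$.
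The rate is $I(\epsilon)$ at $t=1+\epsilon$.
At $t=1-\epsilon$ it is larger by $\log\frac{1+\epsilon}{1-\epsilon}-2\epsilon\ge0$.
The last statement is Cram\'er's theorem.
\end{proof}

\begin{lem}\label{lem:stableMean}
For $1<q<2$ and independent standard $q$-stable variables $\theta_1,\ldots,\theta_k$,
\[
\Prob\Big\{\Big\lvert\frac1k\sum_l\abs{\theta_l}-\E\abs\theta\Big\rvert>\frac13\E\abs\theta\Big\}\le C_qk^{1-q}.
\]
\end{lem}
\begin{proof}
We may assume $k$ is large in terms of $q$.
Some $\abs{\theta_l}$ exceeds $k$ with probability at most $C_qk^{1-q}$.
Truncating at $k$ changes the mean by at most $C_qk^{1-q}$ and leaves a second moment of at most $C_qk^{2-q}$.
Apply Chebyshev's inequality to the average of the truncated variables.
\end{proof}

\renewcommand\refname{Literature Cited}
\end{document}
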